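# The Sample Complexity of KL-Robust Direct Preference Optimization Is Exponential in Reward Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Kullback–Leibler DPO (KLDPO) aligns a language model by minimizing the worst-case DPO loss over a KL ball around the training distribution. Its original guarantee contains a constant that is exponential in an unspecified inverse temperature. We determine what this constant can be replaced by, for Bradley–Terry preferences and log-linear policies. Let $\rho$ be the radius, $\lambda$ the data coverage, and $\varepsilon$ the error in approximating the true reward by the policy class. The governing quantity is $\Lambda\asymp\min\{\varepsilon,\sqrt\rho\}/\sqrt\lambda$. At every radius, KLDPO has squared parameter error $e^{O(\Lambda)}\cdot O(d/(\lambda n))$, so it matches ordinary DPO when the reward is realizable. At every radius below a constant, every estimator has worst-case squared error at least of order $\min\{1,(e^{\Omega(\Lambda)}+d/\lambda)/n\}$. The constants in the two exponents agree in the limit of small misspecification and radius. With coverage of the best possible order, $1/d$, the sample complexity is therefore $\exp\Theta(\log d+\varepsilon\sqrt d)$. It is polynomial exactly when $\varepsilon=O(\log d/\sqrt d)$.

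## 1 Introduction

Direct Preference Optimization (DPO) fits a policy to pairwise comparisons by minimizing a logistic loss (Rafailov et al., 2023). The population that later uses the policy may differ from the one that supplied the comparisons. To guard against this, Xu et al. (2025) minimize the largest expected loss over a ball of distributions. The KL version, KLDPO, is the one they scale to their largest model.

For log-linear policies, they bound the parameter error of KLDPO at rate $n^{-1/4}$ and ask whether robust DPO admits better rates. Their bound also contains a factor $\exp(L/\underline\tau)$. Here $L$ bounds the loss, and $\underline\tau$ is an assumed lower bound on the optimal dual variable, or *temperature*. They regard this factor as characteristic of KL uncertainty sets.

This factor can matter far more than the exponent of $n$. Their experiments use temperatures as low as $0.005$, where it exceeds $2^{200}$. The optimal temperature also depends on the unknown distribution and can be arbitrarily close to zero. A bound in terms of $\underline\tau$ therefore does not say whether polynomially many comparisons suffice. This leads to the following questions:

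> *Is an exponential factor unavoidable for KLDPO under Bradley–Terry preferences? If so, which properties of the alignment problem determine it, and can another estimator do better?*

General lower bounds for robust optimization do not settle this. They use rare events that the adversary weights heavily. Under the Bradley–Terry model either response can win any comparison, and this limits the weights *at the robust optimum*. We find that limit and show that it is attained. Our contributions are as follows.

1. We prove an $n^{-1/2}$ parameter rate for KLDPO at every radius, with no assumption on the temperature and with coverage required only of the training distribution (Theorem 1). The exponential factor is $e^{O(\Lambda)}$, and it disappears for realizable rewards.
2. We prove a minimax lower bound with the factor $e^{(1-\eta)\Lambda}$, for any $\eta>0$ and all radii below a constant depending on $\eta$ (Theorem 2). The hard instances satisfy the policy and coverage assumptions of Xu et al. The exponential term persists even if the learner is told the reward function.
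3. We extend the upper bound to the fixed-temperature objective used in practice, with constants independent of the temperature (Proposition 1).

## 2 Related Work

**Robust DPO:** Our model is that of Xu et al. (2025). The closest later work is Sahu and Wells (2025), who report $\widetilde O(d/n)$ squared-error rates for robust REBEL and robust DPO. The exponent of $n$ in Theorem 1 is thus not new. However, their treatment of the KL dual also confines the temperature to a fixed interval. We remove that restriction and determine the exponential factor that it hides. Mandal et al. (2025) study total variation balls, and Jian and Yang (2026) analyze a Wasserstein objective with a fixed penalty.

**Distributionally Robust Learning:** Duchi and Namkoong (2021) prove minimax lower bounds for $f$-divergence balls by hiding a rare event, a device we borrow. Aigner-Horev et al. (2026) note that a KL adversary can inflate a probability $p$ to about $\rho/\log(1/p)$, and suggest that KL-robust PAC learning may have non-polynomial sample complexity. For tabular robust reinforcement learning, Wang et al. (2026) give bounds in terms of the smallest positive transition probability. Our bounds allow arbitrarily rare prompts.

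**Tilted Losses and Misspecification:** At a fixed temperature, KLDPO is tilted risk minimization (Li et al., 2021), and the tilted logistic loss is an $\alpha$-loss. Its pointwise minimizer is known to be a multiple of the true log-odds (Liao et al., 2018; Sypherd et al., 2022, Theorem 1). Our Lemma 4(d) rests on a stability version of that fact. The amplification of a uniform approximation error by $\sqrt d$ is familiar from linear bandits and reinforcement learning (Du et al., 2020; Lattimore et al., 2020). Here the amplified error becomes the logarithm of an adversarial weight.

## 3 Preliminaries

**Notations:** We write $PF=\mathbb E_P[F]$, and $P_n$ is the empirical distribution of $n$ independent samples from $P$. An unmarked $\mathbb E$ is taken under $P$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The logistic function is $\sigma$, and $\mathbf e_j$ is the $j$-th coordinate vector.

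**Preference Data:** A sample from $P$ consists of a prompt $s$, two responses $a^1,a^2$ drawn independently from a behavior policy $\pi^o(\cdot\mid s)$, and a label $Y\in\{\pm1\}$. The label follows the Bradley–Terry model with reward $r$:
$$P(Y=1\mid s,a^1,a^2)=\sigma(\Delta),\qquad \Delta=r(s,a^1)-r(s,a^2).$$

**Direct Preference Optimization:** Given a reference policy $\pi_{\rm ref}$ and $\beta>0$, the loss of $\pi_\theta$ on a sample is
$$l(\theta)=-\log\sigma\Big(\beta Y\log\frac{\pi_\theta(a^1\mid s)\,\pi_{\rm ref}(a^2\mid s)}{\pi_{\rm ref}(a^1\mid s)\,\pi_\theta(a^2\mid s)}\Big).$$

## 4 Distributionally Robust DPO

For a radius $\rho>0$, the population and empirical KLDPO losses are
$$\mathcal L(\theta)=\sup_{\mathrm{KL}(Q\|P)\le\rho}Q\,l(\theta),\qquad \mathcal L_n(\theta)=\sup_{\mathrm{KL}(Q\|P_n)\le\rho}Q\,l(\theta).$$
As in Xu et al. (2025), the target is the minimizer of $\mathcal L$ over a parameter set $\Theta$. The KLDPO estimator is any minimizer of $\mathcal L_n$ over $\Theta$.

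## 5 Theoretical Analysis

**Assumption 1 (Log-linear policy class).** We have $\pi_\theta(a\mid s)\propto\exp(\theta^\top\psi(s,a))$ for known features $\psi(s,a)\in\mathbb R^d$ with $\|\psi(s,a)\|\le1$. The parameter set is $\Theta=\{\|\theta\|\le B\}$, and $\pi_{\rm ref}=\pi_{\theta_{\rm ref}}$ with $\theta_{\rm ref}\in\Theta$.

We use the coordinates $w=\beta(\theta-\theta_{\rm ref})$. They range over a ball $W$ containing $0$. Let $b=\max_{w\in W}\|w\|\le2\beta B$. With $x=\psi(s,a^1)-\psi(s,a^2)$ and $\xi=Yx$, the loss is
$$l=\log2+g(w^\top\xi),\qquad g(t)=-t/2+\log\cosh(t/2).$$
Let $w_\rho$ and $w_n$ denote the population and empirical KLDPO minimizers. Dividing our squared-error bounds by $\beta^2$ gives bounds for $\theta$.

**Assumption 2 (Reward approximation).** We have $|\Delta|\le R$. For some $\varepsilon\in[0,1]$, $w^*\in W$ and function $r_0$,
$$|r(s,a)-r_0(s)-w^{*\top}\psi(s,a)|\le\varepsilon\quad\text{for all }s,a.$$

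**Assumption 3 (Coverage).** With $\Sigma_Q=Q[xx^\top]$, we have $\Sigma:=\Sigma_P\succeq\lambda I$ for some $\lambda>0$.

**Remark 1.** The realizable case is $\varepsilon=0$. Every reward bounded by $1$ satisfies Assumption 2 with $\varepsilon=1$ and $R=2$. Since $\operatorname{tr}\Sigma\le2$, we always have $\lambda\le2/d$. Xu et al. assume more than Assumption 3, namely $\Sigma_Q\succeq\lambda I$ whenever $\mathrm{KL}(Q\|P)\le\rho$. We call their condition *uniform coverage*.

Our results are stated in terms of
$$\Gamma=\frac1b\log\frac{1+e^{2b}}2\in(1,2),\qquad \Lambda=\Gamma\sqrt{\frac{2\min\{\varepsilon^2,4\rho\}}{\lambda}},\qquad \kappa=\sqrt{\frac{1+e^R}2}.$$

### 5.1 Estimation Error for KLDPO

**Theorem 1 (Upper bound).** *Let Assumptions 1–3 hold, and let $\rho>0$ and $\delta\in(0,1)$.*

*(i) With probability at least $1-\delta$,*
$$\|w_n-w_\rho\|^2\le C\,(1+\Lambda)^2\,e^{\kappa\Lambda}\,\frac{d+\log(1/\delta)}{\lambda n},$$
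*where $C$ depends only on $b$ and $R$.*

*(ii) Suppose that uniform coverage holds, and let $\eta>0$. There is $\varepsilon_0=\varepsilon_0(\eta,\rho,b,R)>0$ such that, for $\varepsilon\le\varepsilon_0$, the bound holds with $e^{\rho/2}+\eta$ in place of $\kappa$. The constant $C$ then also depends on $\eta$ and $\rho$.*

*Proof sketch.* At temperature $\tau$, the largest adversarial weight is at most of order $\exp(\Gamma\|w_\rho\|/\tau)$. We bound the ratio $\|w_\rho\|/\tau$ directly. The label entropy bounds it in terms of $\rho$, and the first-order condition bounds it in terms of $\varepsilon$. Both bounds survive the limit $\tau\to0$ (Appendix B).

We then construct a distribution that is exactly worst-case for the empirical problem at the fixed point $w_\rho$. Its expected gradient is close to the population one, and strong convexity converts this into a parameter bound (Appendix C). ∎

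**Remark 2.** For $\varepsilon=0$, the bound is $C(d+\log(1/\delta))/(\lambda n)$ with the same $C$ at all radii. This is the rate of ordinary DPO.

### 5.2 Minimax Lower Bound

**Theorem 2 (Lower bound).** *Fix $\eta\in(0,1)$ and $b,R>0$. There is $c=c(\eta,b,R)>0$ with the following property. Let $0<\rho\le c$, $\varepsilon\in[0,1]$, $3\le d\le c/\lambda$ and $n\ge1$. Then there are finite prompt and response sets, a feature map, and a family $\mathcal P$ satisfying Assumptions 1–3 and uniform coverage, with $\theta_{\rm ref}=0$, such that*
$$\inf_{\hat w}\sup_{P\in\mathcal P}\mathbb E\|\hat w-w_\rho(P)\|^2\ \ge\ c\min\Big\{1,\ \frac{e^{(1-\eta)\Lambda}+d/\lambda}{n}\Big\}.$$
*The infimum is over all estimators based on $n$ samples.*

*Proof sketch.* On common prompts, the reward error is aligned with a feature of size about $\sqrt\lambda$. We tune the instance so that the robust policy follows this feature at a temperature of order $1/\Lambda$. We then add a prompt of probability about $e^{-(1-\eta)\Lambda}$, on which the feature has size one and all responses have equal reward. The adversary weights this prompt so heavily that the optimum moves by a constant. The learner has to estimate its frequency. The details are in Appendix D. ∎

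Integrating the tail bound of Theorem 1 and combining it with Theorem 2 gives the sample complexity.

**Corollary 1.** *Let $c$ be as in Theorem 2. Fix $\rho,\lambda_0\in(0,c]$ and a target mean squared error in $(0,c)$, and let $\lambda=\lambda_0/d$. Let $N$ be the minimax number of samples needed to reach the target under Assumptions 1–3 and uniform coverage. As $d\to\infty$, uniformly in $\varepsilon\in[0,1]$,*
$$\log N=\Theta\big(\log d+\varepsilon\sqrt d\big).$$
*If $\varepsilon\to0$ and $\varepsilon\sqrt d/\log d\to\infty$, then*
$$1-\eta\le\liminf\frac{\log N}{\Lambda}\le\limsup\frac{\log N}{\Lambda}\le e^{\rho/2}.$$

Both ends of the last display can be made arbitrarily close to $1$ by taking the radius small.

**Remark 3.** Xu et al. call their temperature bounds universal in their Theorem 2, but treat the lower one as problem-specific in the proof. Only the second reading is possible, because universal constants would make $N$ polynomial in $d$.

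**Remark 4.** The exponential cost requires both robustness and misspecification. Ordinary DPO estimates its own population minimizer with squared error $O(d/(\lambda n))$ for every $\varepsilon$, by Steps 1 and 3 of Appendix C with $Q=P$. The cost also applies to the robust loss itself. By (5) below, expected excess loss below a small multiple of $\lambda$ implies the parameter accuracy of Corollary 1.

## 6 The Tractable (Fixed-Temperature) Algorithm

Algorithm 2 of Xu et al. (2025) fixes $\tau>0$ and weights each sample in proportion to $e^{l/\tau}$. If the weights are held fixed during differentiation, its full-batch update is a gradient step on $\tau\log P_ne^{l/\tau}$. Let $w_{\tau,n}$ minimize this objective over $W$, and let $w_\tau$ minimize its population version.

**Proposition 1.** *Under Assumptions 1–3, for every $\tau>0$, the bound of Theorem 1(i) holds for $\|w_{\tau,n}-w_\tau\|^2$ with $\Lambda$ replaced by $\Gamma\varepsilon\sqrt{2/\lambda}$. The constant $C$ does not depend on $\tau$.*

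The proof is in Appendix E.

## 7 Conclusions

Under Bradley–Terry preferences, the worst-case exponential factor in the sample complexity of KLDPO is set by misspecification, radius and coverage. It can be removed for realizable rewards, and no estimator can remove it in general. A natural next question is which tail conditions on the features restore polynomial sample complexity under constant misspecification.

## References

- E. Aigner-Horev, D. Rosenberg, R. Weiss. The sample complexity of distributionally robust PAC learning under Cressie–Read divergences. arXiv:2608.04686, 2026.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- J. Duchi, H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 2021.
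- C. Jian, K. Yang. TPO: Tri-level distributionally robust learning for OOD direct preference optimization. arXiv:2610.28229, 2026.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- T. Li, A. Beirami, M. Sanjabi, V. Smith. Tilted empirical risk minimization. ICLR, 2021.
- J. Liao, O. Kosut, L. Sankar, F. Calmon. A tunable measure for information leakage. ISIT, 2018.
- D. Mandal, P. Sasnauskas, G. Radanovic. Distributionally robust reinforcement learning with human feedback. Preprint, 2025.
- R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.
- S. Sahu, M. Wells. Online distributionally robust LLM alignment via regression to relative reward. arXiv:2509.19104, 2025.
- T. Sypherd, M. Diaz, J. Cava, G. Dasarathy, P. Kairouz, L. Sankar. A tunable loss function for robust classification: Calibration, landscape, and generalization. *IEEE Transactions on Information Theory*, 2022.
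- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Wang, Z. Deng, N. Bastian, S. Zou. Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592, 2026.
- Z. Xu, S. Vemuri, K. Panaganti, D. Kalathil, R. Jain, D. Ramachandran. Robust LLM alignment via distributionally robust direct preference optimization. NeurIPS, 2025. arXiv:2502.01930.

## A Useful Technical Results

In Appendices B and C, $C$ denotes a constant that depends only on $b,R$ and may change from line to line.

### A.1 Entropy

Let $\Phi(t)=t\log t-t+1\ge0$. We have $\Phi(t)\le(t-1)^2$ and
$$\Phi(e^t)=\int_0^tze^z\,dz\le\tfrac12t^2\max\{1,e^t\}.$$
For bounded $F>0$, direct minimization gives
$$\operatorname{Ent}_P(F):=P(F\log F)-PF\log PF=\min_{z>0}P[z\Phi(F/z)].\tag{1}$$

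**Lemma 1.** *(a) If $dQ/dP\propto e^k$ with $k$ bounded, then $Q$ maximizes $Q'k$ subject to $\mathrm{KL}(Q'\|P)\le\mathrm{KL}(Q\|P)$.*

*(b) If $F\ge0$ is bounded and $\mathrm{KL}(Q\|P)\le\rho$, then $QF\ge PF-\sqrt{2\rho\,P(F^2)}$.*

*Proof.* Nonnegativity of $\mathrm{KL}(Q'\|Q)$ gives $Q'k\le\mathrm{KL}(Q'\|P)+\log Pe^k$, with equality at $Q'=Q$. This proves (a). For (b), apply the same inequality with $k=-tF$, use $\log Pe^{-tF}\le-tPF+t^2P(F^2)/2$, and optimize over $t>0$. ∎

### A.2 Two Elementary Inequalities

**Lemma 2.** *(a) For all real $t$, we have $t\sinh t-\cosh t\log\cosh t\ge t^2/2$.*

*(b) For all real $T$ and $|m|\le2$, we have $T^2-m^2\le4T\sinh((T-m)/2)$.*

*Proof.* (a) By symmetry let $t\ge0$, and put $z=\tanh(t/2)$. Convexity of $\operatorname{artanh}$ on $[0,1)$ gives
$$\log\cosh t=2\operatorname{artanh}(z^2)\le2z\operatorname{artanh}z=tz.$$
The derivative of the left side of (a) is $t\cosh t-\sinh t\log\cosh t$. This is at least $t(\cosh t-z\sinh t)=t$. Now integrate.

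(b) With $z=T-m$, the right side minus the left side is $z^2+4T(\sinh(z/2)-z/2)$. This is nonnegative if $Tz\ge0$. Otherwise $|T|+|z|=|m|\le2$. Then $|Tz|\le1$ and $|\sinh(z/2)-z/2|\le|z|^3/40$, so the difference is at least $z^2-z^2/10$. ∎

### A.3 Concentration and Testing

**Lemma 3** (Boucheron et al., 2013; Vershynin, 2018; Tsybakov, 2009).

*(a) (Bernstein.) If $|F|\le A$, then with probability at least $1-2e^{-t}$,*
$$|P_nF-PF|\le\sqrt{2tP(F^2)/n}+2At/n.$$

*(b) (Nets.) There is a set of at most $9^d$ unit vectors $z$ such that $\|v\|\le2\max_z|z^\top v|$ for every $v\in\mathbb R^d$, and $\|A\|\le2\max_z|z^\top Az|$ for every symmetric matrix $A$.*

*(c) (Le Cam.) Suppose that $\sum(\sqrt P-\sqrt{P'})^2\le1/(4n)$, and that the targets under $P$ and $P'$ are at distance $D$. Then every estimator based on $n$ samples has mean squared error at least $D^2/16$ under one of them.*

## B Bounds on the Worst-Case Distribution

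For $\tau>0$, the function $w\mapsto Pe^{g(w^\top\xi)/\tau}$ is strictly convex by Assumption 3. Its minimizer $w_\tau$ over the compact set $W$ is therefore unique and continuous in $\tau$. Define
$$v=w_\tau/\tau,\quad k=g(w_\tau^\top\xi)/\tau,\quad Z=Pe^k,\quad q=e^k/Z,\quad dQ=q\,dP,\quad \rho_\tau=\mathrm{KL}(Q\|P).$$
With $u=v^\top x$, we have
$$k=-Yu/2+\chi,\qquad\chi=\tau^{-1}\log\cosh(\tau u/2)\in[0,|u|/2].$$

Put $\omega_0=1/\cosh(\Delta/2)$. Since $\cosh^2(R/2)\le\kappa^2$, we have $\omega_0\in[1/\kappa,1]$. The conditional probability of the label $Y$ is $\omega_0e^{Y\Delta/2}/2$, which is at least $\sigma(-R)=1/(2\kappa^2)$. Hence
$$\mathbb E[e^k\mid s,a^1,a^2]=e^\chi\,\omega_0\cosh\frac{u-\Delta}2.\tag{2}$$
By the addition formula for $\sinh$, the derivative of (2) in $u$ is
$$\frac\omega2\sinh\frac{(1+\tau)u-\Delta}2,\qquad\text{where }\omega=\omega_0\cosh(\tau u/2)^{1/\tau-1}.\tag{3}$$

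**Lemma 4.** *For every $\tau>0$:*

*(a) $w_\tau$ minimizes $Q\,g(w^\top\xi)$ over $W$. Moreover $Qk\le0$, $1/\kappa\le Z\le1$, $\rho_\tau\le\log\kappa$ and $\Sigma_Q\succeq\Sigma/\kappa$.*

*(b) $k\le\Gamma\|v\|$, and $k$ takes values in an interval of length $2\|v\|$.*

*(c) $\|v\|_\Sigma^2\le8\kappa^2\rho_\tau$.*

*(d) $\|v\|\le b+\kappa\varepsilon\sqrt{2/\lambda}$.*

*Proof.* (a) The first-order condition defining $w_\tau$ is also the first-order condition for the convex function $Q\,g(w^\top\xi)$. Comparison with $w=0$ gives $Qk\le0$ and $Z\le1$. The right side of (2) is at least $1/\kappa$. This gives $Z\ge1/\kappa$ and, since $Z\le1$, also $\Sigma_Q\succeq\Sigma/\kappa$. Finally, $\rho_\tau=Qk-\log Z$.

(b) The function $g$ is convex and decreasing, with $g(0)=0$ and $g(-2b)=\Gamma b$. Thus $g(w^\top\xi)\le g(-2\|w\|)\le\Gamma\|w\|$ on $W$. The second claim follows from $g(-t)-g(t)=t$.

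(c) By (1), the entropy of $e^k$ is at least its expected conditional entropy given $(s,a^1,a^2)$. The conditional label law dominates $\kappa^{-2}$ times the uniform law, and the integrand in (1) is nonnegative. So the conditional entropy is at least
$$\kappa^{-2}e^\chi\Big(\frac u2\sinh\frac u2-\cosh\frac u2\log\cosh\frac u2\Big)\ge\frac{u^2}{8\kappa^2},$$
by Lemma 2(a). Now use $\rho_\tau\ge Z\rho_\tau=\operatorname{Ent}_P(e^k)$.

(d) If $\tau>1$, then $\|v\|\le b$. Let $\tau\le1$, and set
$$m=\Delta-w^{*\top}x,\qquad T=((1+\tau)v-w^*)^\top x.$$
Given $s$, the variable $m$ is a difference of two i.i.d. variables bounded by $\varepsilon$. Hence $|m|\le2\varepsilon$ and $\mathbb Em^2\le2\varepsilon^2$.

The point $\tau w^*/(1+\tau)$ lies in $W$. By (3), first-order optimality of $w_\tau$ against this point reads $\mathbb E[\omega T\sinh((T-m)/2)]\le0$. Lemma 2(b) then gives
$$\mathbb E[\omega T^2]\le\mathbb E[\omega m^2].\tag{4}$$
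Since $\tau\le1$, we have $\omega\ge\omega_0\ge1/\kappa$. By (2), $\mathbb E\omega\le Z\le1$. Therefore
$$\frac{\mathbb ET^2}\kappa\le\frac{\mathbb Em^2}\kappa+4\varepsilon^2\,\mathbb E\Big[\omega-\frac1\kappa\Big]\le\frac{(4\kappa-2)\varepsilon^2}\kappa.$$
Thus $\mathbb ET^2\le2\kappa^2\varepsilon^2$. Assumption 3 and $\|w^*\|\le b$ complete the proof. ∎

Uniform coverage improves the constant in (d).

**Lemma 5.** *Assume uniform coverage, and let $\eta>0$. There is $\varepsilon_0=\varepsilon_0(\eta,\rho,b,R)\in(0,2\sqrt\rho\,]$ such that, if $\varepsilon\le\varepsilon_0$ and $\rho_\tau\le\rho$, then*
$$\|v\|\le b/\varepsilon_0+(e^{\rho/2}+\eta)\,\varepsilon\sqrt{2/\lambda}.$$

*Proof.* First let $\tau\le1$, and write $\iota=\varepsilon+\tau$. At the feasible point $\tau w^*/(1+\tau)$, the quantities in (2) satisfy $\chi\le\tau b^2/2$ and $|u-\Delta|\le2\varepsilon+2b\tau$. By optimality of $w_\tau$,
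$$\mathbb E\omega\le Z\le(1+C\iota)\,\mathbb E\omega_0.$$
Together with (4), this gives
$$\mathbb E[\omega_0T^2]\le\mathbb E[\omega_0m^2]+4\varepsilon^2\,\mathbb E[\omega-\omega_0]\le2\varepsilon^2(1+C\iota).$$

Next, since $k\ge-Yu/2$,
$$Z\cdot Qk\ge\tfrac12\,\mathbb E\Big[e^\chi\omega_0\,u\sinh\frac{u-\Delta}2\Big].$$
The integrand is nonnegative where $|u|>R$. Elsewhere it is at least $-C|u-\Delta|\ge-C(|T|+|m|+\tau R)$. Since $\mathbb E|T|\le C\varepsilon$, we obtain $Qk\ge-C\iota$. Hence
$$-\log\mathbb E\omega_0\le-\log Z+C\iota=\rho_\tau-Qk+C\iota\le\rho+C\iota.$$

Because $\omega_0\le1$, the distribution with density $\omega_0/\mathbb E\omega_0$ has divergence at most $\rho+C\iota$ from $P$. Mix it with $P$, giving $P$ the weight $C\iota/(\rho+C\iota)$. By convexity, the mixture lies in the KL ball. Its density is at most $(e^{\rho+C\iota}+C\kappa\iota/\rho)\,\omega_0$. Uniform coverage therefore yields
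$$\lambda\|(1+\tau)v-w^*\|^2\le(e^{\rho+C\iota}+C\kappa\iota/\rho)(1+C\iota)\,2\varepsilon^2.$$
Choose $\varepsilon_0\le\min\{1,2\sqrt\rho\}$ so that the coefficient of $2\varepsilon^2$ is at most $(e^{\rho/2}+\eta)^2$ for $\iota\le2\varepsilon_0$. This proves the lemma for $\tau\le\varepsilon_0$. For larger $\tau$, use $\|v\|\le b/\tau$. ∎

We now pass from a fixed temperature to a fixed radius.

**Lemma 6.** *The minimizer $w_\rho$ is unique.*

*(a) If $\rho_\tau=\rho$ for some $\tau>0$, then $w_\rho=w_\tau$.*

*(b) Otherwise $\rho_\tau<\rho$ for all $\tau$, and $w_\rho=0$. Along some sequence $\tau\to0$, the vectors $v$ converge. The limiting objects, with $k=-v^\top\xi/2$, satisfy $\mathrm{KL}(Q\|P)\le\rho$ and the conclusions of Lemmas 4 and 5, with $w_\tau$ replaced by $0$.*

*In both cases, with $\gamma=g''(2b)>0$,*
$$\mathcal L(w)-\mathcal L(w_\rho)\ge\frac{\gamma\lambda}{2\kappa}\|w-w_\rho\|^2\quad\text{for all }w\in W.\tag{5}$$

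*Proof.* The function $\tau\mapsto\rho_\tau$ is continuous and tends to $0$ as $\tau\to\infty$. If it never equals $\rho$, it stays below $\rho$. The vectors $v$ are bounded by Lemma 4(c), so a subsequence converges as $\tau\to0$. Along it, $w_\tau\to0$ and $k$ converges uniformly, so all the inequalities pass to the limit.

Let $w'=w_\tau$ in case (a) and $w'=0$ in case (b). The distribution $Q$ attains $\mathcal L(w')$. In case (a) this is Lemma 1(a), and in case (b) the loss is constant. By Lemma 4(a), and since $g''\ge\gamma$ on $[-2b,2b]$,
$$\mathcal L(w)\ge Q\,l(w)\ge\mathcal L(w')+\tfrac\gamma2\|w-w'\|_{\Sigma_Q}^2.$$
This proves uniqueness and (5). ∎

## C Proof of KLDPO Sample Complexity

Let $v,k,q,Q$ be the objects given by Lemma 6, and let $\rho'=\mathrm{KL}(Q\|P)$.

**Lemma 7.** *With probability at least $1-\delta$,*
$$\|w_n-w_\rho\|^2\le C(1+\|v\|)^2e^{\Gamma\|v\|}\,\frac{d+\log(1/\delta)}{\lambda n}.$$

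Lemma 4(c,d) gives $\Gamma\|v\|\le2b+\kappa\Lambda$, so Lemma 7 implies Theorem 1(i). Using Lemma 5 instead gives Theorem 1(ii).

*Proof.* Let $M=\kappa e^{\Gamma\|v\|}$, so that $\max\{1,q\}\le M$. Put
$$\zeta=\sqrt{M(d+\log(1/\delta))/n}.$$
We may assume
$$(1+\|v\|)\,\zeta\le c_1\sqrt\lambda\tag{6}$$
for a small constant $c_1=c_1(b,R)$. Otherwise the claim follows from $\operatorname{diam}W\le2b$.

We apply Lemma 3(a), with $t=C(d+\log(1/\delta))$, to at most $2\cdot9^d+5$ fixed functions. All the resulting bounds hold together with probability at least $1-\delta$. For a function of the form $qF$, the bound is
$$|P_n(qF)-QF|\le C\big(\zeta\sqrt{Q(F^2)}+\zeta^2\sup|F|\big).\tag{7}$$
For $t>0$, let $\hat Q_t$ be the probability measure with $d\hat Q_t/dP_n\propto e^{tk}$.

**Step 1: Gradient and covariance.** Put $\tilde\xi=\Sigma_Q^{-1/2}\xi$ and $G=g'(w_\rho^\top\xi)\,\tilde\xi$. Then $\|\tilde\xi\|\le C/\sqrt\lambda$ and $|g'|\le1$, and so $\|QG\|\le1$. Apply (7) to $1$, $z^\top G$ and $(z^\top\tilde\xi)^2$, for $z$ in the net of Lemma 3(b). Using (6), we get
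$$|P_nq-1|\le C\zeta,\qquad\|P_n(qG)-QG\|\le C\zeta,\qquad\|P_n(q\tilde\xi\tilde\xi^\top)-I\|\le C\zeta/\sqrt\lambda.$$
For small $c_1$, it follows that
$$\|\hat Q_1G-QG\|\le C\zeta,\qquad\tfrac12\Sigma_Q\preceq\Sigma_{\hat Q_1}\preceq2\Sigma_Q.\tag{8}$$

**Step 2: Matching the radius.** We find $\hat t>0$ such that $\hat Q=\hat Q_{\hat t}$ satisfies
$$\mathrm{KL}(\hat Q\|P_n)=\rho',\qquad\|\hat QG-QG\|\le C(1+\|v\|)\zeta,\qquad\Sigma_{\hat Q}\succeq\tfrac14\Sigma_Q.\tag{9}$$
If $v=0$, then $\rho'=0$ and $\hat t=1$ works. Suppose $v\ne0$, and put $f=k-Qk$ and $\nu^2=Q(f^2)$. By Lemma 4(b), both $|f|$ and $|\log q|$ are at most $2\|v\|$.

We first compare $\nu$ with $\|v\|$ and $\rho'$. The event $Yu\le0$ has conditional probability at least $1/(2\kappa^2)$. On it, $f\ge k\ge|u|/2$ and $q\ge1$. Hence $\nu^2\ge\|v\|_\Sigma^2/(8\kappa^2)$, and (6) gives
$$\zeta\|v\|\le\frac{Cc_1\nu}{1+\|v\|}.\tag{10}$$
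Also, $|k|\le|u|$ and $k_+\le|f|$. Taking $z=1$ in (1),
$$\rho'\le\frac{P\Phi(e^k)}Z\le\frac\kappa2P(k^2)+\frac12Q(k_+^2)\le C\nu^2.\tag{11}$$
Applying (7) to $f$ and $f^2$, and using (10), gives $\operatorname{Var}_{\hat Q_1}(k)\in[\nu^2/2,2\nu^2]$.

Let $K(t)=\mathrm{KL}(\hat Q_t\|P_n)$. Direct calculation gives
$$K(1)=\frac{P_n\Phi(q)-\Phi(P_nq)}{P_nq},\qquad K'(t)=t\operatorname{Var}_{\hat Q_t}(k).$$
We have $P\Phi(q)=\rho'$ and $0\le\Phi(q)\le2\|v\|^2M$. We also have $|q-1|\le2\|v\|\max\{1,q\}$ and $P\max\{1,q\}^2\le2M$. Lemma 3(a), applied to $\Phi(q)$ and $q-1$, gives
$$|P_n\Phi(q)-\rho'|\le C\big(\zeta\|v\|\sqrt{\rho'}+\zeta^2\|v\|^2\big),\qquad|P_nq-1|\le C\zeta\|v\|.$$
With (10), (11), $\Phi(t)\le(t-1)^2$ and $\rho'\le\log\kappa$, these imply
$$|K(1)-\rho'|\le C\zeta\|v\|\nu\le\frac{Cc_1\nu^2}{1+\|v\|}.$$

On the interval $|t-1|\le1/(4+4\|v\|)$, the density $d\hat Q_t/d\hat Q_1$ lies in $[1/2,2]$. On this interval, therefore,
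$$\operatorname{Var}_{\hat Q_t}(k)\in[\nu^2/4,4\nu^2],\qquad K'(t)\ge\nu^2/8,\qquad\tfrac14\Sigma_Q\preceq\Sigma_{\hat Q_t}\preceq4\Sigma_Q.$$
For small $c_1$, the interval contains a solution of $K(\hat t)=\rho'$, and $|\hat t-1|\le C\zeta\|v\|/\nu$. By Cauchy–Schwarz,
$$\Big\|\frac d{dt}\hat Q_tG\Big\|=\|\operatorname{Cov}_{\hat Q_t}(G,k)\|\le4\nu.$$
Integrating from $1$ to $\hat t$ and using (8) proves (9).

**Step 3: Parameter error.** The distribution $\hat Q$ lies in the empirical ball and attains $\mathcal L_n(w_\rho)$. In case (a) of Lemma 6 this follows from $\rho'=\rho$ and Lemma 1(a). In case (b) the loss at $w_\rho$ is constant. Thus
$$\hat Q\,l(w_n)\le\mathcal L_n(w_n)\le\mathcal L_n(w_\rho)=\hat Q\,l(w_\rho).$$
Put $D=\Sigma_Q^{1/2}(w_n-w_\rho)$. Lemma 4(a) gives $D^\top QG\ge0$. By $g''\ge\gamma$ and (9),
$$0\ge D^\top\hat QG+\frac\gamma8\|D\|^2\ge-C(1+\|v\|)\zeta\|D\|+\frac\gamma8\|D\|^2.$$
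Hence $\|D\|\le C(1+\|v\|)\zeta$. Since $\Sigma_Q\succeq(\lambda/\kappa)I$, the lemma follows. ∎

## D Proof of the Minimax Lower Bound

We prove the two terms of Theorem 2 separately, and use whichever family gives the larger bound. In both families, responses are uniform on $\{\pm1\}^d$ and $W=\{\|w\|\le b\}$. Let $\mu_0=\min\{R,b\}/2$. Throughout, $\rho$ and $d\lambda$ are small in terms of $\eta,b,R$.

### D.1 The Exponential Term

We may assume that $\Lambda$ exceeds a large constant depending on $\eta,b,R$. Otherwise the term $d/\lambda$ dominates up to a constant factor. Set
$$h=\frac\eta8,\qquad\alpha^2=\frac{\lambda}{2(1-4h)},\qquad\varepsilon'=\min\{\varepsilon,2\sqrt\rho\},\qquad U=\frac{\varepsilon'}\alpha=\sqrt{1-4h}\,\frac\Lambda\Gamma.$$
For $p\in[0,h]$ and a number $\mu\in[0,\mu_0]$ chosen below, define $P_p$ as follows.

| Prompt | Probability | Feature $\psi(s,a)$ | Reward $r(s,a)$ |
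|---|---|---|---|
| 1 | $(1-p)(1-2h)$ | $\alpha a_1\mathbf e_1$ | $\varepsilon'a_1$ |
| 2 | $(1-p)h$ | $\alpha h^{-1/2}a_2\mathbf e_2$ | $\varepsilon'a_2$ |
| 3 | $(1-p)h$ | $a_3\mathbf e_3/\sqrt2+\sum_{j\ge4}a_j\mathbf e_j/\sqrt{2d}$ | $\mu a_3$ |
| 4 | $p$ | $a_1\mathbf e_1$ | $0$ |

**Step 1: The assumptions hold.** All features have norm at most $1$, since $\alpha^2\le\lambda\le h$. Assumption 2 holds with $w^*=\sqrt2\mu\,\mathbf e_3$, provided $4\sqrt\rho\le R$. Prompts 1–3 contribute
$$(1-p)\operatorname{diag}\big(2(1-2h)\alpha^2,\ 2\alpha^2,\ h,\ h/d,\dots,h/d\big)$$
to $\Sigma$. If $d\lambda\le h/2$, each diagonal entry is at least $\lambda/(1-h)$.

For a unit vector $z$, let $F=(z^\top x)^2\mathbf 1\{s\ne4\}$. Given the prompt, $z^\top x$ is a Rademacher sum, so $\mathbb E[F^2\mid s]\le3\,\mathbb E[F\mid s]^2$. Each of prompts 1–3 has probability at least $h/2$, so $\mathbb E[F^2]\le(6/h)(\mathbb EF)^2$. If $\rho\le h^3/12$, Lemma 1(b) gives $QF\ge(1-h)\mathbb EF\ge\lambda$ throughout the KL ball. Thus uniform coverage holds.

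**Step 2: The optimum without the rare prompt.** On prompts 1–3, the reward equals $\bar w^\top\psi$, where
$$\bar w=(U,\ \sqrt h\,U,\ \sqrt2\mu,\ 0,\dots,0).$$
Define $\tau_0$ and $w^0$ by
$$\frac{\tau_0}{1+\tau_0}=\frac{(1-h)b}U,\qquad w^0=\frac{\tau_0}{1+\tau_0}\,\bar w.$$
For large $\Lambda$, we have $0<\tau_0\le1$ and $2\mu_0^2/U^2\le h^2/4$. Hence
$$\|w^0\|\le(1-h)(1+h/2)b\le(1-h/2)b.$$
Under $P_0$, the derivative (3) vanishes at $v=w^0/\tau_0$ for every comparison. So $w^0=w_{\tau_0}$.

The divergence $\rho_{\tau_0}$ is continuous in $\mu$. At $\mu=0$, Lemma 4(a), (2) and Jensen's inequality give
$$\rho_{\tau_0}\le-\log\mathbb E\omega_0\le\mathbb E\Delta^2/8\le\varepsilon'^2/4\le\rho.$$
At $\mu=\mu_0$, Lemma 4(c) gives $\rho_{\tau_0}\ge h\mu_0^2/(16\kappa^2)>\rho$. Fix $\mu$ with $\rho_{\tau_0}=\rho$. By Lemma 6, $w_\rho(P_0)=w^0$.

**Step 3: The rare prompt moves the optimum.** Let
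$$\bar p=5\exp\big(2b-(1-6h)\Lambda\big),$$
which is at most $h$ for large $\Lambda$. We claim that $w=w_\rho(P_{\bar p})$ satisfies
$$\|w-w^0\|>h^2b/2.\tag{12}$$

Suppose not. Then $w$ is nonzero and lies in the interior of $W$. By Lemma 6, $w=w_\tau$ under $P_{\bar p}$ for some $\tau>0$. The second coordinate occurs only on prompt 2, so stationarity and (3) force
$$\mathbf e_2^\top w=\frac\tau{1+\tau}\sqrt h\,U.$$
Comparing with $\mathbf e_2^\top w^0=(1-h)\sqrt h\,b$ gives $\tau/(1+\tau)\le b/U$. Equivalently, $1/\tau\ge U/b-1$.

We also have $\mathbf e_1^\top w\ge(1-2h)b$. Since $g$ is decreasing and 1-Lipschitz,
$$g(-2\mathbf e_1^\top w)\ge\Gamma b-4hb\ge(1-4h)\Gamma b.$$
The event $\{s=4,\ \xi=-2\mathbf e_1\}$ has probability $\bar p/4$. Using $(1-4h)^{3/2}\ge1-6h$, we obtain
$$Z\ge\frac{\bar p}4\exp\big((1-4h)\Gamma(U-b)\big)\ge\frac{\bar p}4\exp\big((1-6h)\Lambda-2b\big)=\frac54.$$
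This contradicts $Z\le1$, and proves (12).

**Step 4: Testing.** Let $J=\lceil\sqrt{8n\bar p}\,\rceil$, and let $p_j=(j/J)^2\bar p$ for $0\le j\le J$. By (12), some consecutive pair $P_{p_j},P_{p_{j+1}}$ has targets at distance at least $h^2b/(2J)$. These distributions differ only in the frequency of prompt 4, and $\bar p\le1/2$. Hence
$$\sum\big(\sqrt{P_{p_j}}-\sqrt{P_{p_{j+1}}}\big)^2\le2\big(\sqrt{p_{j+1}}-\sqrt{p_j}\big)^2=\frac{2\bar p}{J^2}\le\frac1{4n}.$$
By Lemma 3(c), the minimax risk is at least $h^4b^2/(64J^2)$. Since $J^2\le2+16n\bar p$, this is at least $c\min\{1,e^{(1-\eta)\Lambda}/n\}$. All members of the family share the same reward function.

### D.2 The Parametric Term

Take a single prompt with
$$\psi(a)=a_1\mathbf e_1/\sqrt2+\sqrt\lambda\sum_{j\ge2}a_j\mathbf e_j.$$
Then $\Sigma=\operatorname{diag}(1,2\lambda,\dots,2\lambda)$. As in Step 1 above, Lemma 1(b) gives uniform coverage when $\rho\le1/24$. Consider the realizable rewards $r=w^{*\top}\psi$ with
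$$w^*=(\mu_0/2,\ \pm\vartheta,\dots,\pm\vartheta),\qquad\vartheta^2=\min\Big\{\frac{\mu_0^2}{4d},\ \frac1{2n\lambda}\Big\}.$$
They satisfy Assumption 2 because $\|w^*\|\le\mu_0$.

By (3), $w_\tau=\tau w^*/(1+\tau)$ for every $\tau$. Lemma 4(c) gives $\rho_1\ge\mu_0^2/(128\kappa^2)>\rho$, so $\rho_\tau=\rho$ for some $\tau>1$. Thus each coordinate $j\ge2$ of $w_\rho$ has the sign of $w_j^*$ and magnitude at least $\vartheta/2$.

The KL divergence between Bernoulli laws with log-odds $\Delta$ and $\Delta'$ is at most $(\Delta-\Delta')^2/8$. So two sign patterns differing in one coordinate give $n$-sample laws with divergence at most $n\vartheta^2\lambda\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Under uniformly random signs, any estimator therefore gets each sign wrong with probability at least $1/4$. Its average risk is at least
$$(d-1)\vartheta^2/16\ge c\min\{1,\ d/(\lambda n)\}.$$
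This completes the proof of Theorem 2. ∎

## E Proof for the Fixed-Temperature Algorithm

Use the objects $v,k,Q$ of Appendix B at the given $\tau$. As before, we may assume (6), and Step 1 of Appendix C applies with $w_\tau$ in place of $w_\rho$. By optimality of $w_{\tau,n}$ and Jensen's inequality,
$$1\ge\frac{P_ne^{l(w_{\tau,n})/\tau}}{P_ne^{l(w_\tau)/\tau}}\ge\exp\Big(\frac{\hat Q_1[l(w_{\tau,n})-l(w_\tau)]}\tau\Big).$$
So $\hat Q_1l(w_{\tau,n})\le\hat Q_1l(w_\tau)$. The strong convexity argument of Step 3 now applies, with $\hat Q_1$ and (8) in place of $\hat Q$ and (9). Bounding $\|v\|$ by Lemma 4(d) proves Proposition 1. ∎

## F Limitations

**Theoretical Limitations:** We treat $b$ and $R$ as constants and do not optimize the dependence on them. The lower bound requires $\rho$ and $d\lambda$ to be below a constant. Within that range the exponent is determined up to a factor of $\kappa/(1-\eta)$. This factor tends to one in the limit of small $R$ and small radius, and Corollary 1 gives a second regime in which the leading constant is sharp. When $\Lambda$ is large, we do not determine the polynomial prefactor.

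**Scope:** The results concern worst-case estimation of the KLDPO optimum for log-linear policies, and we report no experiments. The exponential lower bound assumes that the prompt distribution is learned from the same $n$ samples.
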